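# On the Weakest Angle Condition for Symmetric Rank-two Secant Methods when Indefinite Jacobians Are Allowed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogasawara (2002) proved local superlinear convergence of symmetric rank-two secant methods when the angle between the scale vector and the step, measured in a fixed metric, is $O(\sigma^q)$. Here $\sigma$ is the distance to the solution. We replace $\sigma^q$ by a nondecreasing function $\omega(\sigma)$, and show that the theorem remains true for all nonsingular symmetric Jacobians if and only if $\sum_k\omega(1/k!)^2<\infty$. Necessity holds for each individual Jacobian of order $n\ge5$ with at least two eigenvalues of each sign, even for $C^\infty$ gradient maps and exact secant equations. For every indefinite Jacobian, the bound $(\log(1/\sigma))^{-\gamma}$ is sufficient if $\gamma>1/2$, and permits breakdown on a linear system if $\gamma<1/2$.

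*AMS Mathematics Subject Classification.* 65H10, 90C53.

*Key words and phrases.* Secant methods, scale condition, saddle points, local convergence, counterexamples.

## §1. Introduction

Let $x_*$ be a solution of a system $F(x)=0$ in $\mathbb R^n$ at which the Jacobian $A=F'(x_*)$ is symmetric and nonsingular. Such systems describe minimizers, saddle points and Lagrange points. In the last two cases $A$ is indefinite. A symmetric rank-two secant method has the form

$$x_{k+1}=x_k-B_k^{-1}F(x_k),\qquad B_{k+1}=B_k+\Phi(s_k,\,y_k-B_ks_k,\,v_k),\tag{1.1}$$

where $s_k=x_{k+1}-x_k$, usually $y_k=F(x_{k+1})-F(x_k)$, and

$$\Phi(s,r,v)=\frac{rv^\top+vr^\top}{v^\top s}-\frac{s^\top r}{(v^\top s)^2}vv^\top .$$

The vector $v_k$ is called the *scale*. The choices $v_k=s_k$ and $v_k=y_k$ give the PSB and DFP methods.

The local theory of (1.1) is due to Broyden, Dennis and Moré [3]. They require $v_k$ and $s_k$, after a fixed change of metric, to differ relatively by a power of the distance $\sigma$ to $x_*$. The theories of Dennis and Walker [4] and Martínez [8] also use power-type conditions. Ogasawara [9] showed that it suffices to bound the *angle* between the two vectors by $K\sigma^q$. His proof sums the angles along a linearly convergent sequence, so it also covers the bound $(\log(1/\sigma))^{-\gamma}$ for $\gamma>1$. These works give sufficient conditions only.

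In this paper we determine how far the angle condition in the rank-two theorem [9, Theorem 4] can be relaxed. A nondecreasing bound $\omega(\sigma)$ can replace $K\sigma^q$ there exactly when

$$\sum_{k=1}^\infty\omega(1/k!)^2<\infty .\tag{1.2}$$

The main work is the necessity, which we prove for every $A$ of order at least five with at least two eigenvalues of each sign.

The difficulty is that the method chooses its own steps. A smooth nonlinearity can redirect a step when the linearized iteration almost terminates, but then the error falls far too quickly to test (1.2). We therefore construct long, slowly convergent orbits on linear systems, along which the matrix error grows. We then make these orbits terminate exactly, and join them by a smooth perturbation.

Some ingredients have precedents. The passage from square-summable error ratios to a rate $k^{-k/2}$ goes back to Broyden [2]; see also [5, 6]. An [1] uses square-summable secant errors to obtain a sufficient condition on the Hessian for a BFGS-type method. Yuan [10] and Liu, Li and Wen [7] realize prescribed quasi-Newton orbits by interpolation. The last paper also alternates nearly terminating steps with ordinary ones, and our bump functions are of the kind used there.

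Section 2 fixes the setting, and Section 3 proves sufficiency. Section 4 gives linear counterexamples for every indefinite $A$. Section 5 proves the necessity of (1.2).

## §2. Notation, Basic Properties and Assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The relation $a\asymp b$ means that $|a/b|$ lies between two positive constants. Put $\sigma(x,x_+)=\max\{\|x-x_*\|,\|x_+-x_*\|\}$.

Let $P=I-sv^\top/(v^\top s)$. Direct calculation gives

$$\Phi(s,r,v)s=r,\qquad Y-\Phi(s,Ys,v)=P^\top YP\quad(Y=Y^\top).\tag{2.1}$$

Since $\mathbb R^n=\operatorname{span}\{s\}\oplus v^\perp$, we also have the following property.

**(U)** For symmetric $B$, the matrix $B+\Phi(s,y-Bs,v)$ is the only symmetric matrix that maps $s$ to $y$ and has the same quadratic form as $B$ on $v^\perp$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,1]$. Fix a nonsingular matrix $M$. We impose the following conditions for distinct $x,x_+$ near $x_*$, with $s=x_+-x$ and constants $\xi\ge0$, $p\in(0,1]$.

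**(A)** $F$ is differentiable, $F(x_*)=0$, $A=F'(x_*)$ is symmetric and nonsingular, and $\|F'(x)-A\|\le\xi\|x-x_*\|^p$.

**(AC)** $\|y-As\|\le\xi\,\sigma(x,x_+)^p\|s\|$.

**(SC$_\omega$)** $v^\top s\ne0$ and $\sin\angle(Mv,M^{-\top}s)\le\omega(\sigma(x,x_+))$.

We call $\omega$ *admissible for* $(A,M)$ if, for all $F,y,v$ satisfying these conditions, iteration (1.1) is well defined and converges Q-superlinearly to $x_*$ whenever $x_0$ and the symmetric matrix $B_0$ are close enough to $x_*$ and $A$. Reaching $x_*$ counts as convergence. Theorem 4 of [9] says that $\min\{1,Kt^q\}$, $q>0$, is always admissible.

**Lemma 1.** *For any $R>1$, condition* (1.2) *is equivalent to each of*

$$\sum_k\omega(k^{-k/2})^2<\infty,\qquad \sum_j\frac{R^j}{j}\,\omega(\exp(-R^j))^2<\infty .$$

*Proof.* Let $l_k$ be $\log k!$ or $\frac k2\log k$. For large $j$, the number of $k$ with $R^j\le l_k<R^{j+1}$ is $\asymp R^j/j$. Group the terms accordingly and use monotonicity. □

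The substitution

$$(x,F,y,v,B)\mapsto(M^{-\top}(x-x_*),\,MF,\,My,\,Mv,\,MBM^\top)$$

preserves (1.1), the inertia of $A$ and the property of being a gradient. It changes $\sigma$ by a bounded factor, which affects none of our conditions on $\omega$. Hence **all proofs take $M=I$ and $x_*=0$.** We put $E_k=B_k-A$ and call $\sin\angle(v_k,s_k)$ the *angle* of step $k$.

## §3. Superlinear Convergence under the Series Condition

The deterioration factor in [9, Lemma 5] is of first order in the angle. We begin by reducing it to second order.

**Lemma 2.** *Let $E$ be symmetric, $\|s\|=1$ and $t=|\tan\angle(v,s)|\le1$. Then*

$$\|P^\top EP\|_{\rm F}^2\le(1+5t^2)\|E\|_{\rm F}^2-\tfrac12\|Es\|^2 .$$

*Proof.* Normalize $v=s+z$ with $z\perp s$ and $\|z\|=t$. Then

$$\|EP\|_{\rm F}^2=\|E\|_{\rm F}^2-(1-t^2)\|Es\|^2-2(Es)^\top Ez\le(1+2t^2)\|E\|_{\rm F}^2-\tfrac12\|Es\|^2 .$$

Now use $\|P\|^2\le1+t^2$. □

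**Theorem 1.** *A modulus satisfying* (1.2) *is admissible for every nonsingular symmetric $A$ and every nonsingular $M$.*

*Proof.* Let $e_k=\|x_k\|$ and $r_k=\|E_ks_k\|/\|s_k\|$. For small $\delta$ and $\varepsilon$, the bounds $\|E_k\|_{\rm F}\le2\delta$ and $e_k\le\varepsilon$ imply that $B_k$ is nonsingular and $e_{k+1}\le e_k/2$. We have

$$Ax_{k+1}=-E_ks_k-(F(x_k)-Ax_k),\qquad E_{k+1}=P_k^\top E_kP_k+\Phi(s_k,y_k-As_k,v_k).$$

Since $\omega(0+)=0$, Lemma 2 applies. With $C$ independent of $\delta$ and $\varepsilon$, we get

$$(e_{k+1}/e_k)^2\le C(r_k^2+e_k^{2p}),\tag{3.1}$$

$$\|E_{k+1}\|_{\rm F}^2+\tfrac12r_k^2\le\|E_k\|_{\rm F}^2+C(\omega(e_k)^2+e_k^p).\tag{3.2}$$

Let $\|E_0\|_{\rm F}\le\delta$ and $e_0\le\varepsilon$. We show by induction that

$$\|E_k\|_{\rm F}^2+\tfrac12\sum_{i<k}r_i^2\le4\delta^2.\tag{3.3}$$

Suppose that this holds up to $k$. For small $\delta$ and $\varepsilon$, (3.1) gives $\sum_{i<k}(e_{i+1}/e_i)^2\le1$. The arithmetic-geometric mean inequality yields $e_i\le\varepsilon i^{-i/2}$ for $i\le k$, where $0^0=1$. By (3.2), the left side of (3.3) at $k+1$ is at most

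$$\delta^2+C\sum_{i\ge0}\left(\omega(\varepsilon i^{-i/2})^2+(2^{-i}\varepsilon)^p\right).$$

The sum tends to zero with $\varepsilon$, by Lemma 1 and dominated convergence. This closes the induction. Thus $\sum_k(e_{k+1}/e_k)^2\le1$, and the convergence is Q-superlinear. □

## §4. Breakdown on Indefinite Linear Systems

In this section $F(x)=Ax$ and $y=As$. Put

$$H=A^{-1},\qquad\langle a,b\rangle=a^\top Hb,\qquad q(a)=\langle a,a\rangle .$$

Suppose that $E_k=U_kU_k^\top$ with an $n\times2$ matrix $U_k=(u_k,w_k)$, and let $Q_k=U_k^\top HU_k$. Then $\det B_k=\det A\,\det(I+Q_k)$. From $x_{k+1}=B_k^{-1}E_kx_k$ and (2.1), one step is given by

$$f_k=(I+Q_k)^{-1}U_k^\top x_k,\qquad x_{k+1}=HU_kf_k,\qquad U_{k+1}=P_k^\top U_k=U_k+\frac{v_kf_k^\top}{v_k^\top s_k}.\tag{4.1}$$

Let $a,h,w$ satisfy

$$q(a)=q(h)=q(w)=\langle a,w\rangle=\langle h,w\rangle=0,\qquad\langle a,h\rangle=1,\tag{4.2}$$

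where $w=0$ is allowed. Put $m(\mu)=a-\mu h$. Consider numbers $\mu_k$, $d_k=\mu_k-\mu_{k-1}$, $t_k$ and $\lambda_k>0$ related by

$$\mu_k+\mu_{k-2}=\lambda_kd_kd_{k-1},\qquad\sqrt{\lambda_{k+1}}=(1+t_kd_k)\sqrt{\lambda_k}.\tag{4.3}$$

The first relation implies

$$1-2\lambda_k\mu_{k-1}=(1-\lambda_kd_{k-1})(1+\lambda_kd_k).\tag{4.4}$$

**Lemma 3.** *Suppose that the number* (4.4) *is nonzero and*

$$U_k=(\sqrt{\lambda_k}\,m(\mu_{k-1}),\,w),\qquad x_k=X_kHm(\mu_{k-2}),\qquad X_k\neq0 .$$

*Then $B_k$ is nonsingular and $s_k$ is parallel to $H(a+\mu_kh)$. With the scale $v_k=h-t_km(\mu_k)$, the same formulas hold at $k+1$, and*

$$X_{k+1}=X_k\,\lambda_kd_k/(1+\lambda_kd_k).$$

*Proof.* We have $\det(I+Q_k)=1-2\lambda_k\mu_{k-1}$. The vector $z=H(a+\mu_kh)$ satisfies $m(\mu)^\top z=\mu_k-\mu$, $w^\top z=0$ and $v_k^\top z=1$. By (4.3),

$$B_kz=a+\mu_kh+\lambda_kd_km(\mu_{k-1})=(1+\lambda_kd_k)\,m(\mu_{k-2}).$$

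Hence $s_k=-X_kz/(1+\lambda_kd_k)$ and $Ax_{k+1}=-E_ks_k=X_{k+1}m(\mu_{k-1})$. Finally $P_k^\top w=w$ and

$$P_k^\top m(\mu_{k-1})=m(\mu_{k-1})-d_kv_k=(1+t_kd_k)\,m(\mu_k).\qquad\square$$

To first order, (4.3) reads $\mu_k=-\mu_{k-2}$. The steps therefore oscillate about $Ha$ without damping. The next lemma uses this oscillation to increase $\lambda_k$.

**Lemma 4.** *Fix $\lambda_0,T>0$ and let $|t_*|\le T$. For small $\varepsilon>0$ put $c=\varepsilon^{10}$, and define an orbit by* (4.3) *and*

$$\mu_{-1}=\frac{\varepsilon-c}2,\qquad\mu_{-2}=-\frac{\varepsilon+c}2,\qquad\lambda_{k+1}=\lambda_k\exp(2t_*d_k+2d_k^2).$$

*There is $K=(1+o(1))\varepsilon^{-2}\log(1/\varepsilon)$ such that Lemma 3 applies for $0\le k<K$. Along this orbit the following hold.*

(a) *$|\mu_k|=\frac\varepsilon2(1+O(\varepsilon))$, $t_k=t_*+O(\varepsilon)$ and $\lambda_k=\lambda_0\exp(k\varepsilon^2+O(\varepsilon))$ for $k<K$.*

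(b) *$2\lambda_K\mu_{K-1}=1+O(\varepsilon^2)$ and $d_{K-1}\asymp\varepsilon$.*

(c) *$\|x_{k+1}\|\ge\varepsilon^{11}\|x_k\|$ and $\|x_{k+2}\|<\|x_k\|$. For $k\le2\varepsilon^{-2}$, the ratio $\|x_{k+1}\|/\|x_k\|$ is $\asymp c$ if $k$ is even and $\asymp\varepsilon$ if $k$ is odd.*

*The constants in* (a) *and* (b) *depend only on $T$.*

*Proof.* Put $J_k=-(\mu_{k-1}+\mu_{k-2})$ and $\pi_k=\lambda_kd_{k-1}$. Then $J_0=c$, $d_{-1}=\varepsilon$, and (4.3) gives

$$d_k=J_k/(1-\pi_k),\qquad J_{k+1}=-d_{k-1}(1+\lambda_kd_k).$$

Suppose that for an even $k$,

$$\varepsilon/2\le|d_{k-1}|\le2\varepsilon,\qquad c/2\le|J_k|\le2c,\qquad-2\le\pi_k\le1-\varepsilon^2.\tag{4.5}$$

Then $\lambda_k\le4/\varepsilon$ and $c/6\le|d_k|\le2\varepsilon^8$. It follows successively that

$$d_{k+1}=-d_{k-1}(1+O(\varepsilon^7)),\qquad\lambda_{k+1}d_{k+1}=-\pi_k+O(\varepsilon^7),\qquad J_{k+2}=-J_k(1+O(\varepsilon^5)).$$

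In particular, (4.4) is nonzero at $k$ and at $k+1$.

Now let $k\le\varepsilon^{-3}$ be even, and suppose that (4.5) has held at all earlier even indices. Then

$$d_{k-1}=(-1)^{k/2}\varepsilon(1+O(\varepsilon^4)),\qquad J_k=(-1)^{k/2}c\,(1+O(\varepsilon^2)).$$

These estimates give (a), because $2\mu_{k-1}=d_{k-1}-J_k$, $2\mu_{k-2}=-d_{k-1}-J_k$, $t_i=t_*+O(|d_i|)$ and

$$\log(\lambda_k/\lambda_0)=2t_*(\mu_{k-1}-\mu_{-1})+2\sum_{0\le i<k}d_i^2 .$$

They also give $\pi_k=-\pi_{k-2}(1+O(\varepsilon))$ and $\pi_k=\pi_{k-4}(1+O(\varepsilon^2))$.

Thus (4.5) can first fail only at a multiple $K$ of $4$ with $\pi_K>1-\varepsilon^2$. At multiples of $4$ we have $\pi_k=\lambda_0\varepsilon\exp(k\varepsilon^2+O(\varepsilon))$. So $K$ exists and has the stated size. Moreover $\pi_K=1+O(\varepsilon^2)$, which gives (b).

For even $k<K$, the ratio $|X_{k+1}/X_k|$ is $(1+o(1))\lambda_k|d_k|=O(\varepsilon^7)$. The next ratio is $(1+o(1))|\pi_k|/(1-\pi_k)=O(\varepsilon^{-2})$. Together with (a), these expressions give (c). □

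**Theorem 2.** *Let $A$ be nonsingular, symmetric and indefinite, and let $M$ be nonsingular. There is a constant $C=C(A,M)$ with the following property. If*

$$\limsup_{t\to0}\ \omega(t)\frac{\sqrt{\log(1/t)}}{\log\log(1/t)}>C,$$

*then there are a scale $v(x,x_+)$ satisfying* (SC$_\omega$) *and initial pairs $(x_0,B_0)$ arbitrarily near $(0,A)$ from which* (1.1)*, with $F(x)=Ax$ and $y=As$, reaches a singular matrix at a nonzero iterate.*

*Proof.* Take $w=0$, and choose $a,h$ satisfying (4.2) in the span of two eigenvectors whose eigenvalues have opposite signs. This plane contains $Ha$, and $\langle a,Ha\rangle\ne0$. Hence $Ha$ is parallel to $h-t_*a$ for some $t_*$.

Use the orbit of Lemma 4, but replace $\lambda_K$ by $1/(2\mu_{K-1})$. This makes $B_K$ singular. By (b), it changes $t_{K-1}$ by only $O(\varepsilon)$. By (a), every angle is then at most $C_0\varepsilon$, where $C_0$ depends only on $A$.

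Let $C=4C_0$. Given $\lambda_0$, take a large $L$ with $\omega(\exp(-L))\ge CL^{-1/2}\log L$. Put $\varepsilon=4L^{-1/2}\log L$ and $\|x_0\|=\exp(-L/2)$. Since

$$11K\log(1/\varepsilon)\le22\,\varepsilon^{-2}\log^2(1/\varepsilon)\le L/2,$$

part (c) shows that all iterates have norms between $\exp(-L)$ and $\exp(-L/2)$. Hence (SC$_\omega$) holds along the orbit.

Do this for $\lambda_0=1,\frac12,\frac13,\dots$, with the orbits in disjoint shells. Within an orbit the pairs $(x_k,x_{k+1})$ are distinct, since $\|x_k\|\|x_{k+1}\|$ decreases strictly. Define $v=v_k$ on these pairs and $v=s$ on all others. □

## §5. Necessity of the Series Condition

An orbit of Section 4 has a fixed amplitude $\varepsilon$, so it exploits $\omega$ at only one scale. To reach (1.2) we must accumulate growth over many scales and change the amplitude between them.

In Lemmas 5–7, $n=5$, $F(x)=Ax$, $y=As$, and $A$ has three positive and two negative eigenvalues.

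A *run from $U$ to $U'$* is a finite orbit of nonzero points $x_0,\dots,x_m$, with nonsingular $B_0,\dots,B_m$, such that

$$E_0=UU^\top,\qquad E_m=U'U'^\top,\qquad E_mx_m=0,\qquad\|x_{k+1}\|\le\tfrac12\|x_k\|.$$

Thus the next iterate would be $0$. The *depth* of the run is $\log(\|x_0\|/\|x_m\|)$. Multiplying all its points by a positive number gives another run.

A *frame* is a matrix $U=(u,w)$ of rank two with $U^\top HU=0$. Let $\mathcal U$ be a compact set of frames, invariant under right multiplication by orthogonal matrices. In Lemmas 5 and 6, $\varepsilon$ is sufficiently small, $c=\varepsilon^{10}$, and constants may depend on $A$ and $\mathcal U$.

**Lemma 5.** *The following can be done by successive runs with zero angles, each of depth at most $\log(1/\varepsilon)$.*

(a) *Three runs lead from $(u,w)\in\mathcal U$ to $(u',w)$, where $u'=u+O(\varepsilon)$, $\langle u',w\rangle=0$ and $q(u')=-(\varepsilon-c)$.*

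(b) *If $U$ is within $O(\varepsilon)$ of $\mathcal U$, four runs lead from $U$ to a frame $U\Omega+O(\sqrt\varepsilon)$, with $\Omega$ orthogonal.*

*Proof.* For a frame, the planes $\Pi=\operatorname{span}\{u,w\}$ and $H\Pi$ are orthogonal. Let $e$ be a unit vector orthogonal to both. Then $e\notin\Pi$ and $\langle e,\Pi\rangle=0$. The form $q$ has signature $(3,2)$ and vanishes on $\Pi$, so it is positive definite on $\{z:\langle z,\Pi\rangle=0\}/\Pi$. Hence $q(e)>0$. Near $\mathcal U$, the vectors $u,w,Hu,Hw$ remain uniformly independent, their normal $e$ varies smoothly, and $q(e)$ has a positive lower bound.

Let $(u,w)$ be near $\mathcal U$ with $\langle u,w\rangle=0$. Suppose that $\alpha\ne0$ and $\beta=q(u)/\alpha$ are small. There is a unit vector $s=e+O(|\alpha|+|\beta|)$, depending continuously on the data, with

$$u^\top s=\alpha,\qquad(Hu)^\top s=\beta,\qquad w^\top s=(Hw)^\top s=0 .$$

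Start from $x_0=-s-\alpha Hu$. The step is $s$, and $x_1=-\alpha Hu$. The scale $v_0=s$ leaves $w$ unchanged and replaces $u$ by $u^+=u-\alpha s$. We have

$$\langle u^+,u\rangle=\langle u^+,w\rangle=0,\qquad q(u^+)=-q(u)+\alpha^2q(s).\tag{5.1}$$

Hence $E_1x_1=0$. This is a run of depth $\log(1/|\alpha|)+O(1)$.

For (a), use $\alpha=\gamma,-2\gamma,\gamma$ in turn. The successive values of $q(u)$ are $\gamma^2q(e)$, $3\gamma^2q(e)$ and $-2\gamma^2q(e)$, up to $O(\gamma^3)$. All three steps are $e+O(\gamma)$, so the total change of $u$ is $O(\gamma^2)$. By continuity, some $\gamma\asymp\sqrt\varepsilon$ gives the required value of $q$.

For (b), choose $\Omega$ that diagonalizes $U^\top HU$. Let $\eta\asymp\varepsilon$ bound the absolute values of the diagonal entries. If $|q(u)|\le2\eta$, the continuous function $\alpha^2q(s)$ takes every value in $[\eta,3\eta]$ at some $\alpha\asymp\sqrt\varepsilon$. By (5.1), one run makes $q(u)=2\eta$, and a second makes $q(u)=0$. Repeat with the columns interchanged. □

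The next lemma is the central step. Three small changes of the scale make a long planar orbit terminate exactly.

**Lemma 6.** *Let $(u,w)\in\mathcal U$ with $Hu\perp Hw$, and let $u'$ be given by Lemma 5*(a)*. Let $N\le\varepsilon^{-2}$ be a nonnegative even integer. There is a run from $(u',w)$ to*

$$(\exp(N\varepsilon^2/2)\,u,\;w)+O(\varepsilon)$$

*with angles $O(\varepsilon)$ and depth at most $11(N+4)\log(1/\varepsilon)$.*

*Proof.* Put $g=Hu/\|Hu\|$. Then $\langle u',w\rangle=\langle g,w\rangle=0$ and $\langle u',g\rangle=\|Hu\|+O(\varepsilon)$. So $q$ has two null lines in $\operatorname{span}\{u',g\}$, one of which is uniformly transversal to $u'$. Choose $h=O(1)$ on that line with $\langle u',h\rangle=1$, and put $a=u'+\frac12(\varepsilon-c)h$.

Now (4.2) holds, $a=u+O(\varepsilon)$, and $g$ is parallel to $h-t_*a$ with $t_*=O(1)$. Follow the orbit of Lemma 4 with $\lambda_0=1$ for $N$ steps. It starts from $(u',w)$, and its angles are $O(\varepsilon)$.

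Renumber the indices so that $N$ becomes $0$. Then

$$U_0=(u_0,w),\qquad u_0=\exp(N\varepsilon^2/2)\,u+O(\varepsilon).$$

Bars will denote the continuation of the planar orbit. Normalize its scales so that $\bar v_k=g+O(\varepsilon)$, and note that $\langle\bar v_k,w\rangle=0$. With $g'=Hw/\|Hw\|^2$, so that $\langle g',w\rangle=1$, choose

$$v_0=\bar v_0+\varepsilon g',\qquad v_1=\bar v_1,\qquad v_2=\bar v_2+tg',\qquad|t|\le\varepsilon .$$

The number $t$ and the scale $v_3=g+O(\varepsilon)$ are determined below.

Since (4.1) is homogeneous in $x_k$, we may compute each step from a convenient multiple $\hat x_k$ of $x_k$. For $k=0,\dots,3$ we shall have $U_k=U_0+O(\varepsilon)$ and $\hat x_k=Hu_0+O(\varepsilon)$. Consequently $Q_k,f_k=O(\varepsilon)$ and $s_k=-Hu_0+O(\varepsilon)$. So $v_k^\top s_k\asymp1$, the angle is $O(\varepsilon)$, and

$$\|x_{k+1}\|/\|x_k\|\asymp\|f_k\|\asymp\|U_k^\top\hat x_k\|.$$

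*Step 0.* The vector $f_0$ is the planar one. Its first entry is $\asymp c$ and its second is zero. Hence we may take $\hat x_1=Hu_0$, and

$$u_1=\bar u_1+O(c\varepsilon),\qquad w_1=w,\qquad b:=\langle u_1,w\rangle\asymp c\varepsilon .$$

*Step 1.* We have $w^\top\hat x_1=0$ and $q(w)=0$. So $f_1=\bar f_1+O(c\varepsilon)$ is a multiple of $(1,-b)^\top$, with a factor $\asymp\varepsilon$. Therefore

$$\hat x_2=H(u_1-bw),\qquad u_2=\bar u_2+O(c\varepsilon),\qquad w_2=w+O(c\varepsilon^2).$$

*Step 2.* The entries of $U_2^\top\hat x_2$ are

$$\langle\bar u_2,\bar u_1\rangle+O(c\varepsilon)\asymp c,\qquad b+O(c\varepsilon^2)\asymp c\varepsilon,$$

where the first estimate uses Lemma 4(c). The off-diagonal entry of $Q_2$ is $O(c\varepsilon)$. Hence there are $\alpha\asymp\varepsilon$ and $\beta=\beta(t)\asymp c$ such that

$$\hat x_3=H(u_2+\alpha w_2),\qquad u_3=u_2+\beta v_2,\qquad w_3=w_2+\alpha\beta v_2=w+O(c\varepsilon).$$

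The entries of $Q_3=(q_{ij})$ satisfy $q_{11}\asymp\varepsilon$ and $q_{12},q_{22}=O(c\varepsilon)$. Let $\zeta=U_3^\top\hat x_3$. Substituting $u_2=u_3-\beta v_2$ and using $\langle v_2,w\rangle=t$, we find

$$\zeta_1=q_{11}+O(c),\qquad\zeta_2=q_{12}-\beta t+O(c\varepsilon^2).$$

Put $\nu=q_{11}+q_{12}\zeta_2/\zeta_1=\zeta_1+O(c)$. The first entry of $Q_3\zeta-\nu\zeta$ is zero, and the second is

$$\zeta_1(q_{12}-\zeta_2)+O(c^2\varepsilon)=\zeta_1\left(\beta t+O(c\varepsilon^2)\right).$$

This is continuous in $t$ and has opposite signs at $t=\pm\varepsilon$. We fix $t$ so that $Q_3\zeta=\nu\zeta$.

*Step 3.* By (4.1), $x_4$ is now a nonzero multiple of $HU_3\zeta$. The vector

$$\kappa=\hat x_3-\nu^{-1}HU_3\zeta=\alpha Hw+O(c/\varepsilon)$$

is nonzero, lies in $\operatorname{span}\{x_3,x_4\}$, and satisfies $U_3^\top\kappa=0$. Let $v_3$ be the orthogonal projection of $g$ onto $\kappa^\perp$. Since $g\perp Hw$, we have $v_3=g+O(c/\varepsilon^2)$.

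Both $\kappa$ and $P_3x_4$ belong to $\operatorname{span}\{x_3,x_4\}\cap v_3^\perp$. This is a line, because $v_3^\top s_3\ne0$. Hence

$$U_4^\top x_4=U_3^\top P_3x_4=0 .$$

Finally $U_4=U_0+O(\varepsilon)$, so $B_4$ is nonsingular. All $N+4$ ratios $\|x_{k+1}\|/\|x_k\|$ lie in $[\varepsilon^{11},\frac12]$, which gives the depth. □

A sufficiently large frame permits breakdown in one step.

**Lemma 7.** *Let $U_0=(u,w)$ be a frame with $Hu\perp Hw$ and $\|Hu\|^2\ge2\|H\|$. For some $x_0$, the step with $v_0=s_0$ gives a singular $B_1$ and $0<\|x_1\|<\|x_0\|$.*

*Proof.* Let $\tilde u$ be the normalized component of $u$ orthogonal to $w$. Since $Hu\perp Hw$, we have $u^\top\tilde u\ge\|Hu\|/\|H\|$. For $0\le\varphi\le\pi/6$ put

$$s=\frac{Hu}{\|Hu\|}\cos\varphi+\tilde u\sin\varphi,\qquad\alpha=u^\top s,\qquad x_0=-s-\alpha Hu .$$

Then $\|s\|=1$ and $w^\top s=0$, so $x_1=-\alpha Hu$ and $U_1=(u-\alpha s,w)$. Consequently

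$$\det(I+Q_1)\le1+q(u-\alpha s)\le1-\sqrt3\,\alpha\|Hu\|+\alpha^2\|H\| .$$

The determinant equals $1$ at $\varphi=0$. It is negative when $\alpha=\|Hu\|/(2\|H\|)$, a value attained in our range of $\varphi$. It therefore vanishes for some $\alpha>0$. The inequality $\|x_1\|<\|x_0\|$ follows from $s^\top Hu>0$. □

We next join the end of one run to the beginning of another. The matrix must come through this passage *exactly* unchanged, although $y$ is the true difference of function values.

**Lemma 8.** *Let $B=A+E$ range over a compact set of nonsingular symmetric matrices, and let $Ex=0$ with $\rho=\|x\|>0$. For small $\tau>0$ and a small vector $\psi$ put*

$$z_0=(1+\tau)x,\quad z_1=\tau x,\quad z_3=\rho\tau^3\psi,\qquad F_0=Ax,\quad F_3=Az_3 .$$

*There are $z_2,F_1,F_2$ with the following properties. If $F(z_i)=F_i$, then* (1.1)*, started at $(z_0,B)$ with $v_i=x$ and $y_i=F_{i+1}-F_i$, visits $z_1,z_2,z_3$ and has $B_3=B$. The angles are $O(\|\psi\|)$, and*

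$$\|z_2\|\asymp\rho\tau^2,\qquad\|F_i-Az_i\|=O(\|\psi\|\|z_i\|)\quad(i=1,2).$$

*Proof.* By homogeneity let $\rho=1$. With unknown vectors $\zeta,\eta$, set

$$z_2=\tau^2\zeta,\qquad F_1=Bz_1-Ez_3-\tau^2\eta,\qquad F_2=Bz_2-Ez_3,$$

and write $s_i=z_{i+1}-z_i$. The first step of the iteration is $-x=s_0$. Also $y_1=Bs_1+\tau^2\eta$ and $y_2=Bs_2$. All three scales are equal, so (U) gives

$$B_1=B-\Phi(x,F_1,x),\qquad B_2=B+\Phi(s_1,\tau^2\eta,x),\qquad B_3=B .$$

It remains to satisfy $B_is_i=-F_i$, that is, $F_{i+1}=y_i-B_is_i$, for $i=1,2$. After division by $\tau^2$ and $\tau^3$ respectively, these equations are

$$B\zeta-\tau E\psi=\eta-\Phi(x,\,Ax-\tau^2E\psi-\tau\eta,\,x)(x-\tau\zeta),$$

$$A\psi=\Phi(x-\tau\zeta,\,\eta,\,x)(\tau\psi-\zeta).$$

For $\psi=0$ they have the solution $\zeta=-x/(1-\tau)$, $\eta=0$. At $\tau=0$, the Jacobian in $(\zeta,\eta)$ at this solution is block triangular, with diagonal blocks $B$ and $-I$. The implicit function theorem gives a solution

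$$(\zeta,\eta)=(-x/(1-\tau),\,0)+O(\|\psi\|),$$

uniformly over the compact set of pairs $(B,x)$. The estimates follow from this and $Ex=0$. The matrices $B_1,B_2=B+O(\tau)$ are nonsingular. □

We can now prove the main result.

**Theorem 3.** *Let $n\ge5$, let $A$ be nonsingular and symmetric with at least two eigenvalues of each sign, and let $M$ be nonsingular. Suppose that $\sum_k\omega(1/k!)^2=\infty$. Then there exist*

- *a $C^\infty$ gradient map $F$ with $F(0)=0$ and $F'(0)=A$,*
- *a scale $v(x,x_+)$ satisfying* (SC$_\omega$)*, and*
- *initial pairs $(x_0,B_0)$ arbitrarily near $(0,A)$, with $B_0$ symmetric,*

*from which* (1.1)*, with $y_k=F(x_{k+1})-F(x_k)$, reaches a singular matrix at a point where $F\neq0$.*

*Proof.* Changing the signs of $F$, $y$ and $B$ if necessary, we may assume that $A$ has an invariant subspace of signature $(3,2)$. All orbits will lie in it. For each integer $\ell\ge2$ we construct one finite orbit with $\|E_0\|\le1/\ell$.

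*Parameters.* Put $\Gamma=\sqrt{2\|H\|}$. Take an initial frame $U$ with $\|UU^\top\|\le1/\ell$ such that both singular values of $HU$ equal some $\delta<\Gamma$. Let $\mathcal U$ consist of all frames for which these singular values lie in $[\delta/2,2\Gamma]$. Let $C_1\varepsilon$, with $C_1\ge1$, bound the angles in Lemma 6. Define

$$D=4(\ell+1)^2,\qquad L_j=D^{8j},\qquad N_j=2\left\lfloor\frac{L_j}{40\log L_j}\right\rfloor,$$

$$\varepsilon_j=\min\left\{\omega(\exp(-L_{j+1}))/C_1,\;N_j^{-1/2}\right\}.$$

Lemma 1 gives $\sum_jN_j\varepsilon_j^2=\infty$. The indices with $\varepsilon_j<1/L_j$ contribute a finite amount. Hence the sum still diverges over

$$\mathcal J=\{j\ge j_0:\varepsilon_j\ge1/L_j\}.$$

On the other hand, $\sum_{j\ge j_0}\sqrt{\varepsilon_j}\le\sum_{j\ge j_0}N_j^{-1/4}\to0$ as $j_0\to\infty$. We take $j_0$ large.

*Growth of the frame.* For the indices $j\in\mathcal J$ in increasing order, perform the following stage. Multiply the current frame by an orthogonal matrix so that $Hu\perp Hw$ and $\|Hu\|\ge\|Hw\|$. Then apply Lemmas 5(a), 6 and 5(b) with $\varepsilon_j$ and $N_j$. These eight runs produce a frame whose two singular values, after multiplication by $H$, are

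$$\exp(N_j\varepsilon_j^2/2)\|Hu\|+O(\sqrt{\varepsilon_j}),\qquad\|Hw\|+O(\sqrt{\varepsilon_j}).$$

Stop when the larger one reaches $\Gamma$. Until then all frames stay in $\mathcal U$, since the errors have a small sum and $\exp(1/2)<2$. The logarithm of the larger value gains $N_j\varepsilon_j^2/2+O(\sqrt{\varepsilon_j})$ at each stage, so we stop after finitely many stages. Append the step of Lemma 7.

*Placement of the runs.* Every run of stage $j$ has depth at most $11(N_j+4)\log L_j\le L_j$. Rescale its eight runs to start at the norms $\exp(-D^iL_j)$, $i=0,\dots,7$. If $j$ is the last stage, start the final step at the norm $\exp(-L_{j+1})$.

Consider run $i$ of stage $j$, with last point $x$. Then $\rho=\|x\|\ge\exp(-2D^iL_j)$. The next starting point $z_3$ therefore has norm at most $\rho^{D/2}$. Apply Lemma 8 with $\tau=\rho^\ell$ and $\psi=z_3/(\rho\tau^3)$. We obtain

$$\|z_2\|\asymp\rho^{2\ell+1},\qquad\|\psi\|\le\rho^{\ell(2\ell+1)}=O(\|z_2\|^\ell).\tag{5.2}$$

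To fit the pieces together we translate their points and keep their function values. Work backward, leaving the final step untranslated. If a piece is translated by $o$, translate the connecting points $z_1,z_2$ before it by $o$, and the preceding run by $o+\tau x$. The last point of that run then becomes $o+z_0$. Iteration (1.1) is invariant under translations, so we obtain a single orbit with prescribed function values $F_z$ at its points $z$. It ends with a singular matrix and a nonzero function value.

A run ending at norm $\rho$ is translated by at most $2\rho^{\ell+1}$. Together with (5.2) and Lemma 8, this gives $\|F_z-Az\|=O(\|z\|^{\ell+1})$. For large $j_0$, therefore,

$$\|F_z-Az\|\le\|z\|^\ell.\tag{5.3}$$

Successive norms have ratio at most $2/3$, except possibly in the final step. At the two points of that step, $F_z=Az$.

*The scale condition.* Every step of stage $j$, including the connecting steps after its runs, starts at a norm of at least $\exp(-L_{j+1})$. This follows from (5.2) and $4\ell+2<D$. The connecting steps have angles $O(\exp(-L_j))$, which is less than $\varepsilon_j$. So all angles of the stage are at most

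$$C_1\varepsilon_j\le\omega(\exp(-L_{j+1})).$$

The final step has angle zero. Thus (SC$_\omega$) holds along the orbit.

*Interpolation.* Construct the orbits for $\ell=2,3,\dots$ so that all norms in each are less than half the least norm in the preceding one. Define $v$ as prescribed on their consecutive pairs, and put $v=s$ elsewhere. Let $\chi\in C^\infty(\mathbb R^n)$ equal $1$ near $0$ and vanish outside the ball of radius $1/10$. Set

$$G(x)=\tfrac12x^\top Ax+\sum_z\chi\!\left(\frac{x-z}{\|z\|}\right)(F_z-Az)^\top(x-z),$$

where $z$ ranges over the orbit points with $F_z\ne Az$.

The supports of the terms are disjoint, and each contains only one orbit point. Hence $\nabla G(z)=F_z$ at all orbit points. By (5.3), the derivatives of order $r$ of the term at $z$ are $O(\|z\|^{\ell+1-r})$, with a constant independent of $\ell$. Since $\ell\to\infty$ as $z\to0$, the sum is $C^\infty$ and all its derivatives vanish at $0$. The map $F=\nabla G$ has the required properties, and it satisfies (A) and (AC) because it is smooth. □

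**Corollary.** *Let $A$ be nonsingular, symmetric and indefinite, and let $M$ be nonsingular.*

(a) *A modulus equal to $(\log(1/t))^{-\gamma}$ near $0$ is admissible for $(A,M)$ if $\gamma>1/2$, and is not admissible if $0\le\gamma<1/2$.*

(b) *If $n\ge5$ and $A$ has at least two eigenvalues of each sign, then $\omega$ is admissible for $(A,M)$ if and only if* (1.2) *holds. In particular, $\gamma=1/2$ is not admissible.*

*Proof.* Combine Theorems 1–3 with $\log k!\asymp k\log k$. □

**Remark 1.** Exact singularity is not essential in Theorem 3. In Lemma 7, the null vector of $B_1$ is $HU_1\zeta$, where $(I+Q_1)\zeta=0$ and $\zeta_1\ne0$. Its product with $Ax_1$ is $\alpha^2\zeta_1\|Hu\|\cos\varphi\ne0$. So $\|x_2\|\to\infty$ as $\varphi$ increases to the first value at which $B_1$ is singular. We can therefore arrange instead that each orbit jumps out of the unit ball, all matrices up to the jump being nonsingular.

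**Remark 2.** The results also hold for the norm inequality $\|Mv-M^{-\top}s\|\le\omega(\sigma)\|M^{-\top}s\|$ of [3]. This inequality implies the angle bound [9, Remark 3]. Conversely, the scales in our examples satisfy it after multiplication by suitable numbers, which does not change the update.

## §6. Concluding Remarks

Condition (1.2) is the exact limit to which the scale condition of [9, Theorem 4] can be weakened, since that theorem covers all nonsingular symmetric Jacobians. The obstruction is an undamped oscillation of the steps about a direction of zero curvature, which exists at every nondegenerate saddle point. The examples use specially constructed scales and do not assert any failure of the PSB or DFP methods.

We have not determined the exact criterion for every individual matrix. If $A$ is indefinite and either $n\le4$ or one sign occurs only once among its eigenvalues, Theorems 1 and 2 identify the exponent $1/2$ but leave a gap at the level of iterated logarithms. For definite $A$ we prove sufficiency only.

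## References

[1] N. T. An, *Secant acceleration of DC iterations*, arXiv:2612.00895 (2026).

[2] C. G. Broyden, *The convergence of single-rank quasi-Newton methods*, Mathematics of Computation **24** (1970), 365–382.

[3] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, Journal of the Institute of Mathematics and its Applications **12** (1973), 223–245.

[4] J. E. Dennis, Jr. and H. F. Walker, *Convergence theorems for least-change secant update methods*, SIAM Journal on Numerical Analysis **18** (1981), 949–987.

[5] Q. Jin and A. Mokhtari, *Non-asymptotic superlinear convergence of standard quasi-Newton methods*, arXiv:2003.13607 (2020).

[6] D. Lin, H. Ye and Z. Zhang, *Explicit superlinear convergence rates of Broyden's method in nonlinear equations*, arXiv:2109.01974 (2021).

[7] B. Liu, C. Li and Z. Wen, *The minimum Q-order of BFGS with exact line search is one*, arXiv:2609.00596 (2026).

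[8] J. M. Martínez, *Local convergence theory of inexact Newton methods based on structured least change updates*, Mathematics of Computation **55** (1990), 143–167.

[9] H. Ogasawara, *On local and superlinear convergence of secant methods for nonlinear equations*, SUT Journal of Mathematics **38** (2002), 39–59.

[10] Y. Yuan, *On the least Q-order of convergence of variable metric algorithms*, IMA Journal of Numerical Analysis **4** (1984), 233–239.
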